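# MEV Sharing in Unbalanced Finite Markets: Chaos and Phase Locking at Low Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braga et al. proposed sharing Maximal Extractable Value (MEV) between users and block producers through a dynamically updated extraction rate. For smooth tolerance distributions, the rate converges when the updates are mild. We ask what happens with finitely many participants and constant MEV. If no rate meets the participation target exactly, the stable regime disappears: at every update intensity below their liveness bound, every interior trajectory has a positive Lyapunov exponent. We then describe the low intensities, assuming that the tolerance of the pivotal participant is not $1/2$. Outside a set of intensities of density zero, the system is either *locked*, so that cumulative participation can be predicted forever to within two blocks, or *mixing*, so that it fluctuates like a random walk. The share of locked intensities tends to
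$$\frac12-\frac{6\ln^2 2}{\pi^2}\approx 0.208,$$
independently of the market. The chaos comes from the concavity of the factor $\lambda(1-\lambda)$ in the update rule, and a second-order change to the rule removes it.

## 1 Introduction

Block producers decide which transactions are executed and in what order. The profit available from this discretion is called *Maximal Extractable Value* (MEV) [DGK+20]. A protocol that leaves all of it to producers drives users away, and one that refunds all of it loses its producers. Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre [BCK+24] therefore let the protocol post an *extraction rate* $\lambda$ and adjust it after each block, much as EIP-1559 adjusts Ethereum's base fee. The rate rises when users are over-represented relative to a target and falls when producers are.

Their analysis distinguishes three regimes. Low update intensities give convergence, intermediate ones can give cycles or chaos, and high ones can destroy the market. This suggests that a designer who wants a predictable rate can always slow the updates down.

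The convergence result is proved for a continuum of participants with differentiable tolerance distributions. Actual markets are finite, and block building in particular is carried out by a small number of firms. Participation then changes in jumps, and there may be no rate at which it equals the target. Such a market must oscillate, but it is not clear whether it does so predictably.

**Our Approach: finite markets.** We keep the mechanism unchanged and let the tolerance distributions have finite support. We call the market *unbalanced* if no rate meets the target exactly. The deviation from the target then jumps from a value $\alpha>0$ to a value $-\beta<0$ at the tolerance $\lambda^*$ of a *pivotal* participant.

**Our Results.** We address two questions about unbalanced finite markets with constant MEV.

1. Does a low intensity $\eta$ make the extraction rate predictable?
2. If not, can the participation that it induces still be predicted?

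The answer to the first is no. For every $\eta$ below the liveness bound of [BCK+24], all interior trajectories have positive Lyapunov exponents, and almost all are distributed according to an invariant density of positive entropy (Theorem 2). As $\eta\to0$, the exponents are asymptotic to $\lambda^*(1-\lambda^*)\alpha\beta\eta^2$ (Theorem 3).

The answer to the second changes infinitely often as $\eta\to0$, and our main result gives its statistics (Theorem 4). Suppose that $\lambda^*\ne1/2$. For a share $\frac12-6\ln^2 2/\pi^2$ of the low intensities, the number of blocks in which the pivotal participant is active stays within two of a linear function of time. For the others, up to a set of density zero, this number obeys a central limit theorem with positive variance. We also find the limiting distribution of the period in the first case.

**Technical overview and robustness of findings.** Earlier work on this mechanism and on EIP-1559 constructs, for each step size, a sufficiently concentrated distribution with Li–Yorke chaos [BCK+24, LMR+21]. Related results for learning in games need large steps [PPP17, FM24]. Li–Yorke chaos may affect only a null set of initial conditions. Here one fixed market is chaotic at all small step sizes and from almost every initial rate.

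Our starting point is that each update expands distances in log-odds, whatever its direction. This is an instance of the classical expansion of cross-ratios under negative Schwarzian derivative, used for the same quadratic maps in [BM08]. Small-amplitude chaos caused by quantised or sampled feedback is known in control theory [HS96, GK09].

At low intensity the mechanism is an expanding Lorenz map close to a rotation, and we borrow several ideas from the theory of such maps.

- Palmer [Pal79] and Glendinning [Gle90] described the locking regions for maps of constant slope. See [CO21] for their rotation numbers.
- Ding [Din07] found the shortest periodic orbit through the overlap of the two branches.
- Cui and Ding [CD09] proved a renormalisation dichotomy for piecewise linear maps through an inequality of the same form as our (8).

Our branches are nonlinear, and the relevant orbits have periods of order $\eta^{-2}$. We prove estimates that are uniform over this time scale, compute the lengths of the locking intervals, and sum them over Farey fractions. We have not found the resulting constant in the literature. It is the same for every smooth replacement of $\lambda(1-\lambda)$ with negative second derivative and nonzero first derivative at $\lambda^*$ (Theorem 5).

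**Outline.** Section 2 gives the model. Section 3 proves chaos and computes its rate. Section 4 studies cumulative participation and proves the main theorem. Section 5 treats variations of the model, and Sections 6 and 7 conclude. Three computations are deferred to Appendix A.

## 2 Model

Following [BCK+24], let $F$ and $G$ be the distribution functions of the tolerances of users and miners (block producers). At rate $\lambda$, a fraction $1-F(\lambda)$ of the users and a fraction $G(\lambda)$ of the miners participate. For a target ratio $w>0$, the deviation from the target is
$$\Delta(\lambda)=1-F(\lambda)-wG(\lambda).$$
With constant MEV absorbed into the intensity $\eta>0$, the rate starts at $\lambda_0\in(0,1)$ and evolves by
$$\lambda_{t+1}=h(\lambda_t):=\lambda_t+\eta\,v(\lambda_t)\Delta(\lambda_t),\qquad v(\lambda):=\lambda(1-\lambda). \tag{1}$$

**Definition 1 (Finite market).** A market is *finite* if $F$ and $G$ are supported on finitely many points of $(0,1)$. Then $\Delta$ is a non-increasing, right-continuous step function from $1$ to $-w$. The market is *unbalanced* if $\Delta$ has no zero. In that case we define the *pivot* $\lambda^*$ and the deviations on its two sides by
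$$\lambda^*=\min\{\lambda:\Delta(\lambda)<0\},\qquad \alpha=\lim_{\lambda\uparrow\lambda^*}\Delta(\lambda)>0,\qquad \beta=-\Delta(\lambda^*)>0 .$$

Unbalanced markets are typical. If some rate is acceptable to at least one user and one miner, then $1-F$ and $G$ never vanish together, so the market is unbalanced for all but finitely many $w$. In a balanced market, $\Delta$ vanishes on an interval, and for small $\eta$ the rate stops there in finite time. From now on, markets are finite and unbalanced unless stated otherwise.

## 3 Evolution of the Extraction Rate in Finite Markets

Write $g_x(\lambda)=\lambda+xv(\lambda)$, and let
$$\bar\eta=\min\Big\{\frac1{\lambda^*},\frac1{w(1-\lambda^*)}\Big\}$$
be the liveness bound of [BCK+24]. Define
$$X=[g_{-\eta w}(\lambda^*),\,g_\eta(\lambda^*)],\qquad I=[g_{-\eta\beta}(\lambda^*),\,g_{\eta\alpha}(\lambda^*)).$$
We call $I$ the *core*.

**Lemma 1 (Attracting range).** *If $\eta<\bar\eta$, then $X\subset(0,1)$, and every trajectory remains in $(0,1)$, enters $X$ and stays there. If $\lambda^*$ is the only tolerance in $X$, which holds for small $\eta$, the same is true of $I$.*

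*Proof.* The inclusion $X\subset(0,1)$ is equivalent to $\eta<\bar\eta$. Moreover, $g_\eta'(\lambda)\ge1-\eta\lambda>0$ on $[0,\lambda^*]$ and $g_{-\eta w}'(\lambda)\ge1-\eta w(1-\lambda)>0$ on $[\lambda^*,1]$. Hence $\lambda<h(\lambda)<g_\eta(\lambda^*)$ for $0<\lambda<\lambda^*$, and $g_{-\eta w}(\lambda^*)\le h(\lambda)<\lambda$ for $\lambda^*\le\lambda<1$. So $X$ is invariant and cannot be jumped over. Outside $X$, a trajectory approaches it with steps bounded away from zero. For $I$, repeat the argument inside $X$ with $\alpha,\beta$ in place of $1,w$. ∎

Let $\psi(\lambda)=\int_{\lambda^*}^\lambda du/v(u)$ be the log-odds, centred at the pivot. Derivatives at discontinuities are taken from the right. The lower and upper *Lyapunov exponents* of a trajectory are the lower and upper limits of $\frac1t\ln (h^t)'(\lambda_0)$. By Lemma 1, they can equally be computed in the coordinate $\psi$.

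**Lemma 2 (Sensitivity).** *Along every trajectory in $(0,1)$,*
$$\frac{d\psi(\lambda_t)}{d\psi(\lambda_0)}=\prod_{i<t}\Big(1+\frac{(\lambda_{i+1}-\lambda_i)^2}{v(\lambda_{i+1})}\Big). \tag{2}$$

*Proof.* On a right neighbourhood of $\lambda$ we have $h=g_x$ for a constant $x$. Put $y=g_x(\lambda)$. The slope in the coordinate $\psi$ is
$$\frac{v(\lambda)g_x'(\lambda)}{v(y)}=\frac{v(\lambda)+v'(\lambda)(y-\lambda)}{v(y)}. \tag{3}$$
Since $v''=-2$, the numerator equals $v(y)+(y-\lambda)^2$. The chain rule gives (2). ∎

In a continuum market, the slope has an additional negative term proportional to $\Delta'$, and this term stabilises the rate. In a finite market only the expansion is left. We can therefore use the following classical facts.

**Theorem 1 (Piecewise expanding maps [LY73, LY78, Led81, HK82, Rou83, Liv95]).** *Let $S$ map a bounded interval into itself with finitely many branches, each $C^2$ up to its endpoints, and let $\inf|S'|>1$.*

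*(a) $S$ has finitely many ergodic absolutely continuous invariant probability measures. The empirical distribution of almost every trajectory converges to one of them. Each such measure $\mu$ has entropy $\int\ln|S'|\,d\mu$.*

*(b) Suppose that every open subinterval is mapped onto the whole interval by some iterate. Then $\mu$ is unique, equivalent to Lebesgue measure, and mixing. Functions $\zeta$ of bounded variation have exponentially decaying correlations and satisfy the central limit theorem under $\mu$. The limiting variance is zero only if $\zeta-\int\zeta\,d\mu=u\circ S-u$ almost everywhere for some measurable $u$.*

**Theorem 2 (Chaotic updates).** *Consider an unbalanced finite market and any $0<\eta<\bar\eta$. No trajectory converges, and the lower Lyapunov exponents of all trajectories are bounded below by a positive constant. For almost every $\lambda_0$, the empirical distribution of the rates converges to one of finitely many absolutely continuous measures $\mu$, each with entropy*
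$$\int\ln\Big(1+\frac{(h(\lambda)-\lambda)^2}{v(h(\lambda))}\Big)d\mu(\lambda)>0 .$$

*Proof.* On $X$ we have $|h(\lambda)-\lambda|\ge\eta\min\{\alpha,\beta\}\min_Xv>0$. This excludes convergence. By Lemma 2, it also bounds the slope in the coordinate $\psi$ below by a constant greater than $1$. Apply Theorem 1(a) on $\psi(X)$. The conclusions extend to $(0,1)$ by Lemma 1, since preimages of null sets under $h$ are null. ∎

### 3.1 Low intensities

For the rest of Sections 3 and 4, the market is fixed and $\eta$ is sufficiently small. Our analysis on the core uses only that $v$ is smooth on a compact interval, vanishes at its endpoints, and has $v''<0$. Put
$$L=\alpha+\beta,\qquad \chi=\tfrac12\,v(\lambda^*)\,|v''(\lambda^*)|\,\alpha\beta\,\eta^2 .$$
For rule (1), this is $\chi=\lambda^*(1-\lambda^*)\alpha\beta\eta^2$. The letter $C$ denotes constants that depend only on the market and on $v$.

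In the coordinate $z=\psi(\lambda)/\eta$, the maps $g_{\eta\alpha}$ and $g_{-\eta\beta}$ become increasing diffeomorphisms of $\mathbb R$,
$$A(z)=z+f_\alpha(z),\qquad B(z)=z+f_{-\beta}(z),\qquad f_{-\beta}<0<f_\alpha .$$
Put $a=A(0)$ and $b=-B(0)$. The core becomes $I=[-b,a)$, and on it $h$ becomes
$$T(z)=\begin{cases}A(z),&z<0,\\ B(z),&z\ge0.\end{cases}$$
Let $\rho=a/(a+b)$. If the steps $a$ and $b$ were constant, $T$ would be a rotation and $\rho$ would be the frequency of downward steps. For $d\in\{\alpha,-\beta\}$, let $\omega_d=d^2/(\alpha\beta)$. We write compositions as products, so $BA=B\circ A$.

**Lemma 3 (One step).**

*(i) On all of $\mathbb R$, we have $0<\partial_zf_d\le C\eta^2$ and $BA>AB$.*

*(ii) Uniformly for bounded $z$, we have $f_d=d+O(\eta)$ and $\partial_zf_d=\omega_d\,\chi\,(1+O(\eta))$.*

*(iii) The overlap $\Omega=[AB(0),BA(0))$ of the images of the two branches has length $L\chi(1+O(\eta))$.*

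*(iv) If $v'(\lambda^*)\neq0$, then $d\rho/d\eta$ tends to a nonzero limit as $\eta\to0$, so $\rho$ can replace $\eta$ as the parameter. Uniformly for bounded $z$, we then have $\partial_\rho f_d=L\omega_d(1+O(\eta))$.*

A *word* is any finite composition of $A$ and $B$. The *path* of $z$ under a word is the sequence of its successive images. It need not be a trajectory of $T$.

**Lemma 4 (Many steps).** *Fix $R>0$. Let $W$ be a word of length $t\geq1$, and let the path of $z$ lie in $[-R,R]$. For small $\eta$,*
$$\ln W'(z)=t\chi\,(1+O(\eta))+O(\chi). \tag{4}$$
*If also $v'(\lambda^*)\ne0$ and $t\chi\le2$, then*
$$\partial_\rho W(z)\ge c_0t,\qquad \partial_\rho W(z)=L\,\frac{e^{t\chi}-1}{\chi}\,\big(1+O(\eta+1/t)\big). \tag{5}$$
*The implied constants may depend on $R$, but $c_0>0$ does not.*

Both lemmas are proved in Appendix A.

**Theorem 3 (Rate of chaos).** *In an unbalanced finite market, the lower and upper Lyapunov exponents of every trajectory are $\lambda^*(1-\lambda^*)\alpha\beta\eta^2+O(\eta^3)$ as $\eta\to0$, uniformly in $\lambda_0$.*

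*Proof.* Every trajectory enters the core. Apply (4) there, divide by $t$, and let $t\to\infty$. ∎

## 4 Performance

### 4.1 Locked and mixing regimes

For a trajectory in the core, let $N_t$ count the blocks $i<t$ with $\lambda_i\ge\lambda^*$. These are the blocks in which a pivotal miner participates or a pivotal user stays out. The cumulative deviation from the target is $\sum_{i<t}\Delta(\lambda_i)=\alpha t-LN_t$.

**Definition 2.** The dynamics are *locked*, with ratio $n/q$ in lowest terms and *period* $q$, if $|N_t-tn/q|<2$ for all $t$ and all $\lambda_0\in I$. They are *mixing* if every open subinterval of $I$ is mapped onto $I$ by some iterate of $h$.

**Lemma 5.** *If the dynamics are mixing, they have a unique invariant density on $I$, with exponential decay of correlations. Under this density, $(N_t-t\bar r)/\sqrt t$ converges to a normal law of positive variance, for some constant $\bar r$. In particular, the dynamics are not locked.*

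*Proof.* Apply Theorem 1(b) to $T$ and $\zeta=\mathbf 1_{[0,a)}$. Since $\mu$ is equivalent to Lebesgue measure, $\bar r=\int\zeta\,d\mu$ lies in $(0,1)$. If $\zeta-\bar r=u\circ T-u$, then $e^{2\pi iu}$ is an eigenfunction of composition with $T$ with eigenvalue $e^{-2\pi i\bar r}\ne1$. A mixing measure admits no such eigenfunction. ∎

**Theorem 4 (Locking probability).** *Consider an unbalanced finite market with $\lambda^*\ne1/2$, and draw $\eta$ uniformly from $(0,\eta_1)$. As $\eta_1\to0$,*
$$\Pr[\text{locked}]\to\frac12-\frac{6\ln^22}{\pi^2},\qquad \Pr[\text{mixing}]\to\frac12+\frac{6\ln^22}{\pi^2}.$$
*More precisely, for $0\le x\le\ln2$,*
$$\Pr[\text{locked with period at most }x/\chi]\to\Lambda(x):=\frac6{\pi^2}\int_0^x\frac{s\,(2-e^s)}{e^s-1}\,ds ,$$
*and $\Lambda(\ln 2)$ is the full locking probability.*

The cutoff $\ln2$ has a simple interpretation. In the locked markets constructed below, participation repeats every $q$ blocks, except that two consecutive blocks may be exchanged. One period thus carries at most one bit, while the dynamics produce about $q\chi$ units of entropy in that time.

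The proof occupies the rest of this section. We attach a periodic orbit to each intensity, read the regime from its position, and measure the intensities that belong to each orbit.

### 4.2 Periodic orbits

Fix a reduced fraction $r=n/q\in(0,1)$, and put $m=q-n$ and $k=n-m$. On the set of labels $Z=\{-m,\dots,n-1\}$, define
$$\tau(j)=j+n,\ \ T_j=A\quad(j<0),\qquad\qquad \tau(j)=j-m,\ \ T_j=B\quad(j\ge0).$$
The map $\tau$ is addition of $n$ modulo $q$, so it is a single cycle. Let $n_t$ count the letters $B$ among $T_j,\dots,T_{\tau^{t-1}(j)}$. Then $\tau^t(j)-j=tn-qn_t$, so
$$|n_t-tr|<1. \tag{6}$$
Let $W_j$ be the word that applies $T_j,T_{\tau(j)},\dots,T_{\tau^{q-1}(j)}$ in this order.

Two labels $j,j+1\in Z$ stay consecutive and receive the same letters until they become $-1,0$. They then move to $n-1,-m$, and next to $k-1,k$. In these two steps the first receives $BA$ and the second $AB$. This happens once in $q$ steps, and it is complete by step $q$ because $j\ne n-1$. Since $BA>AB$, it follows that $W_j>W_{j+1}$. It also follows that
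$$P:=W_{-1}=U\,BA,\qquad Q:=W_0=U\,AB$$
for a common word $U$ of length $q-2$.

We say that $r$ is *present* at a given intensity if $Q(0)\le0<P(0)$.

**Lemma 6.** *If $r$ is present, then $T$ has a periodic orbit*
$$z_{-m}<\dots<z_{-1}<0\le z_0<\dots<z_{n-1},\qquad T(z_j)=z_{\tau(j)} .$$
*If in addition $z_{-1}\le Q(0)$ and $P(0)\le z_0$, the dynamics are locked with ratio $r$.*

*Proof.* Each function $W_j(z)-z$ is strictly increasing. The words $W_j$ are conjugate by increasing homeomorphisms, because $W_{\tau(j)}T_j=T_jW_j$. So $Q(0)\le0$ gives a point $y$ with $P(y)\le y$. As $P(0)>0$, the word $P$ has a unique fixed point. Hence each $W_j$ has a unique fixed point $z_j$, and $T_j(z_j)=z_{\tau(j)}$.

The inequality $W_j>W_{j+1}$ gives $z_j<z_{j+1}$, and presence gives $z_{-1}<0\le z_0$. Also $z_{-m}=B(z_0)\ge-b$ and $z_{n-1}=A(z_{-1})<a$. Thus the $z_j$ form an orbit of $T$.

Partition $I$ into the sets
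$$K_j=[z_j,z_{j+1})\quad(j\le n-2),\qquad K_{n-1}=[z_{n-1},a)\cup[-b,z_{-m}).$$
Then $T(K_j)=K_{\tau(j)}$ for $j\ne n-1$, while
$$T(K_{n-1})=[z_{k-1},BA(0))\cup[AB(0),z_k)=K_{k-1}\cup\Omega. \tag{7}$$
The word $U$ maps $K_{k-1}$ onto $K_{-1}$ and $\Omega$ onto $[Q(0),P(0))$. The additional hypothesis therefore says that $\Omega\subset K_{k-1}$, and in that case $T$ permutes the sets $K_j$ according to $\tau$.

A trajectory then uses the letter $T_j$ in $K_j$, except that it may exchange the letters $A$ and $B$ in its consecutive visits to $K_{-1}$ and $K_{n-1}$. An incomplete pair at the start can lower the count of $B$'s by one, and an incomplete pair at the end can raise it by one. So $|N_t-n_t|\le1$, and (6) completes the proof. ∎

Since $T$ is uniformly expanding on $I$, some image of every subinterval contains $0$. Let $q-2$ be the least $t\ge0$ with $0\in T^t(\Omega)$, as in [Din07].

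**Lemma 7.** *Some reduced fraction with this denominator $q$ is present. For this fraction, which we call principal, the first $q$ steps of $T$ follow the word $P$ on $[z_{-1},0)$ and the word $Q$ on $[0,z_0)$.*

*Proof.* Choose $x_2\in\Omega$ with $T^{q-2}(x_2)=0$. Put $x_1=A^{-1}(x_2)\in[-b,0)$ and $x_i=T^{i-2}(x_2)$ for $2\le i\le q$. By minimality, $x_q$ is the only zero among these points, so they are distinct. Also by minimality, $x_3,\dots,x_q\notin\Omega$. Let $\tilde T$ be the cyclic permutation $x_1\mapsto x_2\mapsto\dots\mapsto x_q\mapsto x_1$. It agrees with $T$ except at $0$.

If $x_i<0$ and $i\ne1$, then $A(x_i)\ge A(-b)$ and $A(x_i)\notin\Omega$. Hence $A(x_i)>x_2$, and so $x_i>x_1$. Thus $x_1=\tilde T(0)$ is the smallest point. If $x_i>0$, then $B(x_i)<B(a)$ and $B(x_i)\notin\Omega$, so $B(x_i)<x_2$.

Therefore $\tilde T$ is increasing on the negative points and on the nonnegative points, and the images of the latter lie below the images of the former. Let there be $m$ negative and $n$ nonnegative points, labelled increasingly by $Z$. Then $\tilde T=\tau$. As this is a single cycle, $n/q$ is reduced. The point $x_2$ has label $\tau^2(0)=k$, so $U(x_2)=0$. Since $x_2\in\Omega$, we get $Q(0)\le0<P(0)$.

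By minimality, all of $\Omega$ follows the word $U$, and so does $K_{k-1}$. By (7), so does $T^2(K_{-1})$. This proves the last claim. ∎

### 4.3 Deciding the regime

For a present fraction, put
$$D=P(0)-Q(0),\qquad \theta=P(0)/D\in(0,1],\qquad \Theta=\max\{\theta,1-\theta\}.$$
Let $\sigma_-$ be the mean slope of $P$ on $[z_{-1},0]$, and let $\sigma_+$ be the mean slope of $Q$ on $[0,z_0]$ (or $Q'(0)$ if $z_0=0$). The fixed point equations give
$$|z_{-1}|=\frac{\theta D}{\sigma_--1},\qquad z_0=\frac{(1-\theta)D}{\sigma_+-1}.$$
Hence $P(0)\le z_0$ if and only if $\theta\sigma_+\le1$, and $z_{-1}\le Q(0)$ if and only if $(1-\theta)\sigma_-\le1$.

**Lemma 8 (Criterion).** *Fix $\varepsilon\in(0,1)$ and let $\eta$ be sufficiently small. Let $r=n/q$ be present, with $s:=q\chi\ge\varepsilon$.*

*(a) If $\Theta\le e^{-s}-\varepsilon$, the dynamics are locked with ratio $r$.*

*(b) If $r$ is principal, and either $s\ge1$ or $e^{-s}+\varepsilon\le\Theta\le1-\varepsilon$, the dynamics are mixing.*

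*Proof.* Write $\sigma=e^s$. The terms $o(1)$ below tend to zero with $\eta$, uniformly for fixed $\varepsilon$.

(a) Since $\Theta\ge1/2$, we have $s<\ln2$. By Lemma 3(i), the paths that define $\sigma_\pm$ stay within $(a+b)(1+C\eta^2)^q=O(1)$ of the periodic orbit. So (4) gives $\sigma_\pm=\sigma+o(1)$. Hence $\Theta\sigma_\pm\le1$, and Lemma 6 applies.

(b) By Lemma 7, these paths lie in the closure of $I$, so $\ln\sigma_\pm=s(1+O(\eta))+O(\chi)$. Either hypothesis gives $\Theta\sigma_\pm>1$. Thus $P(0)>z_0$ if $\Theta=\theta$, and $Q(0)<z_{-1}$ if $\Theta=1-\theta$.

*Step 1: every open interval has an image that contains a neighbourhood of some $z_j$.* Call an open interval *thin* if this fails. Open subintervals of images of thin intervals are thin. For an open interval $J$ not containing $0$, let $J^\sharp$ be its first image that contains $0$, and let $M(J)=|J^\sharp|/|J|$.

If a thin interval exists, then there is a thin interval $J\ni0$, and necessarily $J\subset(z_{-1},z_0)$. Let $J_-$ and $J_+$ be its open parts to the left and right of $0$. We claim that
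$$\frac1{M(J_-)}+\frac1{M(J_+)}\le1-\frac\varepsilon4. \tag{8}$$
This gives $|J|\le(1-\varepsilon/4)\max\{|J_-^\sharp|,|J_+^\sharp|\}$. Iterating produces arbitrarily long thin intervals, which is impossible.

By Lemma 7, the images of $J_\pm$ do not contain $0$ before time $q$. Hence $\ln M(J_\pm)\ge s(1-O(\eta))-O(\chi)$. If $s\ge1$, the left side of (8) is at most $2/e+o(1)<3/4$.

Now let $s<1$, and suppose that $\Theta=\theta$. The thin interval $T^q(J_-)$ has right endpoint $P(0)$, so it lies in $E=(z_0,P(0))$. Write $E^\sharp=T^l(E)$. This open interval contains $0$, and its left endpoint is on the periodic orbit. It therefore contains $(z_{-1},0)$, and
$$M(E)\ge\frac{|z_{-1}|}{P(0)-z_0}=\frac{\theta(\sigma_+-1)}{(\sigma_--1)(\theta\sigma_+-1)}=\frac\theta{\theta\sigma-1}+o(1).$$
The last fraction is at most $1/\varepsilon$. By (4), the values of $\ln(T^l)'$ on $E$ agree up to a factor $1+O(\eta)$ and an additive term $O(\chi)$. So $(T^l)'\ge\theta/(\theta\sigma-1)-o(1)$ throughout $E$. The images of $T^q(J_-)$ cannot contain $0$ before time $l$, and thus $M(J_-)\ge\sigma\theta/(\theta\sigma-1)-o(1)$. The left side of (8) is therefore at most
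$$1-\frac1{\sigma\theta}+\frac1\sigma+o(1)=1-\frac{1-\theta}{\sigma\theta}+o(1)\le1-\frac\varepsilon e+o(1).$$
If $\Theta=1-\theta$, use $J_+$ and $E=(Q(0),z_{-1})$ instead. The right endpoints of the images of $E$ follow the periodic orbit, because $z_0>0$. This proves (8).

*Step 2: every open interval $V$ eventually covers $I$.* Suppose that $P(0)>z_0$. Let $\mathcal C_t$ be the set of labels $j$ such that $T^t(V)\supset[z_j,z_j+\delta)$ for some $\delta>0$. We have $\tau(\mathcal C_t)\subset\mathcal C_{t+1}$. By Step 1, there is a time $t_0$ from which $\mathcal C_t$ is nonempty and $\mathcal C_{t+1}=\tau(\mathcal C_t)$.

Let $t\ge t_0$ and $-1\in\mathcal C_t$. The map $T^q=P$ expands $[z_{-1},0)$ and fixes its left endpoint. Hence, for all large $i$,
$$T^{t+iq}(V)\supset[z_{-1},P(0))\supset K_{-1}.$$
Since $P(0)>z_0$, this shows that $0\in\mathcal C_{t+iq}=\mathcal C_t$. As $\tau$ is a transitive translation modulo $q$, the set $\mathcal C_{t_0}$ is closed under adding $1$ modulo $q$. So it equals $Z$, and $T^t(V)\supset K_{-1}$ for all large $t$. By (7), the sets $T^i(K_{-1})$ with $0\le i<q$ cover $I$. Thus $T^t(V)=I$ for all large $t$.

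If $Q(0)<z_{-1}$, then $z_0>0$ and $T$ is continuous at every $z_j$. The same argument applies to the intervals $(z_j-\delta,z_j)$, with $[Q(0),z_0)$ in place of $[z_{-1},P(0))$. ∎

### 4.4 Measuring the locked intensities

Assume now that $v'(\lambda^*)\ne0$, which for (1) means $\lambda^*\ne1/2$. For small $\eta_0$, let
$$H=[\eta_0,\ \eta_0+\eta_0^{3/2}],\qquad Y=\rho(H),\qquad\chi_0=\chi(\eta_0).$$
By Lemma 3(iv), $|Y|$ is of order $\eta_0^{3/2}$, and shares of $H$ and of $Y$ agree up to $o(1)$ as $\eta_0\to0$. For $r=n/q$, put $s_r=q\chi_0$. The *window* of $r$ is the set of values $\rho(\eta)$, with $|\eta-\eta_0|\le2\eta_0^{3/2}$, at which $r$ is present. On this range $\chi=\chi_0(1+o(1))$.

**Lemma 9 (Windows).** *The window of $r$ lies within $C\chi_0$ of $r$. If $r$ is within this distance of $Y$ and $s_r\le3/2$, the window is an interval of length $O(\chi_0/q)$. If also $s_r\ge\varepsilon$, then for every interval $\Gamma\subset[0,1]$, the part of the window where $\theta\in\Gamma$ has measure*
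$$\frac{\chi_0^2}{1-e^{-s_r}}\,\big(|\Gamma|+o(1)\big),$$
*uniformly in $r$ and $\Gamma$ for fixed $\varepsilon>0$.*

The proof is in Appendix A.

*Proof of Theorem 4.* Let $\varphi$ be Euler's function. By Möbius inversion, $Y$ contains $\varphi(q)|Y|$ reduced fractions with denominator $q$, up to an error bounded by the number of divisors of $q$. So the number with denominator at most $y$ is $3|Y|y^2/\pi^2+O(y\ln y)$. For $y$ of order $1/\chi_0$ the error is negligible, because $\chi_0\ln(1/\chi_0)=o(|Y|)$. Hence, for a continuous function $\Phi$ on $[s_1,s_2]$,
$$\frac{\chi_0^2}{|Y|}\sum_{r\in Y,\ s_1\le s_r\le s_2}\Phi(s_r)\to\frac6{\pi^2}\int_{s_1}^{s_2}s\,\Phi(s)\,ds. \tag{9}$$
The limit is unchanged if $Y$ is enlarged or shrunk by $C\chi_0$. So windows near the endpoints of $Y$ can be ignored when we apply (9).

Fix a small $\varepsilon>0$. Call a parameter in $Y$ *exceptional* if some present fraction $r$ satisfies one of the following:

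- $s_r<2\varepsilon$;
- $2\varepsilon\le s_r\le3/2$, and $\Theta$ is within $2\varepsilon$ of $e^{-s_r}$ or of $1$.

By Lemma 9, the parameters of the first kind have measure at most
$$\sum_{q<2\varepsilon/\chi_0}(2q|Y|+1)\frac{C\chi_0}q=O(\varepsilon|Y|)+O\big(\chi_0\ln(1/\chi_0)\big).$$
By Lemma 9 and (9), those of the second kind have share $O(\varepsilon)+o(1)$, since $s/(1-e^{-s})$ is bounded on $(0,3/2]$. So the exceptional share is $O(\varepsilon)+o(1)$.

For $s_r\ge2\varepsilon$, let the *tongue* of $r$ be the part of its window where $\Theta\le e^{-s_r}-2\varepsilon$. It is empty if $s_r>\ln2$. By Lemma 8(a), the dynamics on the tongue are locked with ratio $r$, so distinct tongues are disjoint. A parameter that is neither exceptional nor in a tongue is mixing, by Lemma 8(b) applied to its principal fraction. By Lemma 5, such a parameter is not locked.

The tongue corresponds to an interval of values of $\theta$ of length $(2e^{-s_r}-1-4\varepsilon)_+$. For $2\varepsilon<x\le\ln 2$, Lemma 9 and (9) show that the share of the tongues with $s_r\le x$ tends to
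$$\frac6{\pi^2}\int_{2\varepsilon}^x\frac{s\,(2e^{-s}-1-4\varepsilon)_+}{1-e^{-s}}\,ds=\Lambda(x)+O(\varepsilon).$$
Let $\eta_0\to0$ and then $\varepsilon\to0$, using $\chi/\chi_0\to1$ and the continuity of $\Lambda$. The share of $H$ that is locked with $q\chi\le x$ tends to $\Lambda(x)$. The locked share tends to $\Lambda(\ln2)$, and the mixing share tends to $1-\Lambda(\ln2)$. The interval $(0,\eta_1]$ can be tiled by intervals of the form $H$, so the same limits hold for it.

Finally, the substitution $y=1-e^{-s}$ and Euler's value of the dilogarithm at $1/2$ give
$$\int_0^{\ln2}\frac{s\,ds}{e^s-1}=\int_0^{1/2}\frac{-\ln(1-y)}y\,dy=\frac{\pi^2}{12}-\frac{\ln^22}2 .$$
Since $(2-e^s)/(e^s-1)=1/(e^s-1)-1$, we obtain
$$\Lambda(\ln2)=\frac6{\pi^2}\Big(\frac{\pi^2}{12}-\ln^22\Big)=\frac12-\frac{6\ln^22}{\pi^2}.\qquad∎$$

The hypothesis $\lambda^*\ne1/2$ cannot be dropped. If $\lambda^*=1/2$ and $\alpha=\beta$, then $B(z)=-A(-z)$. The fraction $1/2$ is then present with $\theta=1/2$ and $\sigma_\pm=1+O(\eta^2)$. By Lemma 6, every small intensity is locked with period $2$.

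## 5 Robustness of Findings

### 5.1 Variations in the update rule

Braga et al. also simulate the factors $v(\lambda)=\lambda$, $1-\lambda$ and $1$. For smooth distributions they observe behaviour similar to that of (1). The first factor corresponds to the EIP-1559 rule. In finite markets, these rules behave differently from (1).

**Theorem 5 (Other factors).** *In (1), let $v$ be any smooth function on $[0,1]$ that is positive on $(0,1)$. Consider an unbalanced finite market, small $\eta$, and trajectories in the core.*

*(i) If $v''(\lambda^*)<0$, all Lyapunov exponents equal $\chi(1+O(\eta))$, where $\chi=\frac12v(\lambda^*)|v''(\lambda^*)|\alpha\beta\eta^2$. If also $v'(\lambda^*)\ne0$, the limits of Theorem 4 hold unchanged.*

*(ii) If $v$ is convex near $\lambda^*$, no Lyapunov exponent is positive. If it is affine there, all are zero.*

*(iii) If $v(0)=v(1)=0$, both hypotheses of (i) hold for an open interval of pivots.*

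*Proof.* For small $\eta$, the core is invariant and the dynamics on it depend only on $v$ near $\lambda^*$.

(i) Extend $v''$ from a neighbourhood of $\lambda^*$ to a smooth negative function on $\mathbb R$ that is constant outside a compact set. Integrating twice gives a function that agrees with $v$ near $\lambda^*$ and has exactly two zeros. Sections 3.1 and 4 apply to it on the interval between these zeros.

(ii) The slope (3) is positive for small $\eta$. Its numerator is the value at $y$ of a tangent line to $v$. So the slope is at most $1$ for convex $v$ and equals $1$ for affine $v$.

(iii) Such a $v$ is not convex, so $v''<0$ on an open interval. On that interval $v'$ has at most one zero. ∎

Thus, among rules of the form (1), making both $0$ and $1$ fixed points forces chaos at low intensity in some finite markets.

### 5.2 MEV-burn and changing market conditions

Burning a constant fraction of the miners' share rescales the argument of $G$. The deviation remains a non-increasing, right-continuous step function with values in $[-w,1]$. Our results apply whenever it changes sign inside $(0,1)$ without vanishing.

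The proof of Lemma 2 also works when the intensity and the finite population change from block to block, as long as these sequences do not depend on the rate. Since $v\le1/4$ and $\ln(1+4y)\ge y$ on $[0,1]$, every trajectory that stays in $(0,1)$ satisfies
$$\frac{d\psi(\lambda_t)}{d\psi(\lambda_0)}\ge\exp\Big(\sum_{i<t}(\lambda_{i+1}-\lambda_i)^2\Big).$$
Infinitesimal errors therefore grow at least exponentially in the quadratic variation of the rate. Theorem 4, in contrast, is proved only for constant conditions.

### 5.3 Continuous tolerances

The chaos does not require a discontinuous update. Fix $\eta<\bar\eta$ and spread each tolerance uniformly over an interval of length $\delta$. Then $h$ is continuous, and $\Delta$ has a unique zero near $\lambda^*$. For small $\delta$, the proof of Lemma 1 gives a compact attracting range around this zero.

Where $\Delta$ is constant, the slope in log-odds is still bounded below by a constant greater than $1$. Elsewhere its absolute value is of order $1/\delta$. So for small $\delta$, Theorem 1(a) applies, and almost every trajectory is distributed according to an invariant density of positive entropy.

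## 6 Discussion

**Size of the effect.** The core has length $\eta(\alpha+\beta)v(\lambda^*)$, and errors grow on a time scale of $1/\chi$ blocks. Here $\alpha+\beta$ is the weight in $\Delta$ of the participants at the pivot. When this weight is small, the low-intensity chaos is small and slow, which is consistent with convergence in the continuum model. The effect is strongest when a large participant is pivotal.

**Selecting the update rule.** For $\eta w<1$, consider
$$\lambda_{t+1}=\lambda_t+\frac{\eta\,\lambda_t(1-\lambda_t)\Delta(\lambda_t)}{1+\eta\lambda_t\Delta(\lambda_t)} .$$
This rule fixes $0$ and $1$ and agrees with (1) to first order in $\eta$. It multiplies the odds by $1+\eta\Delta(\lambda_t)$. In a finite market it is therefore a piecewise translation in log-odds with bounded trajectories, and all Lyapunov exponents vanish. An unbalanced market still oscillates under it.

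The rule is the standard linear multiplicative weights update. Second-order differences of this kind are known to matter for replicator dynamics at large steps [FM24] and for average block sizes under EIP-1559 [LRMP22]. In finite markets they decide whether there is chaos at arbitrarily small steps.

**Open cases.** We have not classified the density-zero set of intensities left out by Theorem 4, or the markets with $\lambda^*=1/2$ and $\alpha\ne\beta$. We also give no estimate of the variance or the decay rate in Lemma 5.

## 7 Conclusion

In an unbalanced finite market, lowering the intensity of dynamic MEV sharing makes the oscillations of the extraction rate smaller but leaves them chaotic. Cumulative participation can nevertheless be predictable. When the pivot is not $1/2$, this happens for a share of the low intensities that is independent of the market, about one in five, and almost all the others are mixing. The instability comes from the curvature of the update rule, which is under the designer's control.

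## A Omitted Proofs

*Proof of Lemma 3.* With $\lambda=\psi^{-1}(\eta z)$,
$$f_d(z)=\frac1\eta\int_\lambda^{g_{\eta d}(\lambda)}\frac{du}{v(u)}=d\int_0^1\frac{v(\lambda)}{v(\lambda+\xi\eta d\,v(\lambda))}\,\mathrm d\xi .$$
By Taylor's formula, $v(\lambda+xv(\lambda))/v(\lambda)$ equals $1+xv'(\lambda)$ plus $x^2$ times a function that is smooth for small $|x|$ and $\lambda$ in the closed interval. Hence
$$f_d=d-\tfrac12\eta d^2v'(\lambda)+\eta^2\Psi_d(\eta,\lambda),$$
where $\Psi_d$ is smooth up to the boundary. Since $\partial_z\lambda=\eta v(\lambda)$ and $\partial_\eta\lambda=zv(\lambda)$, we obtain, uniformly on $\mathbb R$,
$$\partial_zf_d=\eta^2v(\lambda)\big(\tfrac12d^2|v''(\lambda)|+O(\eta)\big),\qquad \partial_\eta f_d=-\tfrac12d^2v'(\lambda)+O\big(\eta(1+|z|)\big).$$
This gives the first part of (i). It also gives (ii), since $\lambda=\lambda^*+O(\eta)$ for bounded $z$.

Next,
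$$BA(z)-AB(z)=\big[f_{-\beta}(A(z))-f_{-\beta}(z)\big]+\big[f_\alpha(z)-f_\alpha(B(z))\big].$$
Both brackets are positive, which completes (i). At $z=0$, their sum is $(\omega_{-\beta}\alpha+\omega_\alpha\beta)\chi(1+O(\eta))=L\chi(1+O(\eta))$, which is (iii).

Finally, $da/d\eta=-\frac12v'(\lambda^*)\alpha^2+O(\eta)$ and $db/d\eta=\frac12v'(\lambda^*)\beta^2+O(\eta)$. Thus
$$\frac{d\rho}{d\eta}=-\frac{v'(\lambda^*)\alpha\beta}{2L}+O(\eta).$$
Dividing $\partial_\eta f_d$ by this quantity gives (iv). ∎

*Proof of Lemma 4.* Let $x_0,\dots,x_t$ be the path, so that $x_{i+1}=x_i+f_{d_i}(x_i)$ with $d_i\in\{\alpha,-\beta\}$. Since the path is bounded and $f_d=d+O(\eta)$, the sum of any $l$ consecutive $d_i$ is $O(1+l\eta)$. Both values of $d$ satisfy $\omega_d=1+(\alpha-\beta)d/(\alpha\beta)$. So over any $l$ consecutive steps,
$$\sum\omega_{d_i}=l+O(1+l\eta). \tag{10}$$
By Lemma 3(ii), $\ln W'(z)=\chi(1+O(\eta))\sum_{i<t}\omega_{d_i}$, and (4) follows.

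Now let $t\chi\le2$. By (4), the last $t-1-i$ letters have slope $e^{(t-1-i)\chi}(1+O(\eta))$. The chain rule and Lemma 3(iv) give
$$\partial_\rho W(z)=L(1+O(\eta))\sum_{i<t}e^{(t-1-i)\chi}\omega_{d_i}.$$
For small $\eta$, this is at least $c_0t$ with $c_0=\frac L2\min\{\alpha/\beta,\beta/\alpha\}$. The exponential weights are monotone and bounded. By summation by parts and (10), replacing each $\omega_{d_i}$ by $1$ changes the sum by $O(1+t\eta)$. The resulting sum is $(e^{t\chi}-1)/(e^\chi-1)\ge t$, which gives (5). ∎

*Proof of Lemma 9.* Suppose that $r$ is present. Each step of its periodic orbit equals $a+O(\chi_0)$ or $-b+O(\chi_0)$. Summing around the orbit gives
$$0=ma-nb+O(q\chi_0)=q(a+b)(\rho-r)+O(q\chi_0).$$
Thus $|\rho-r|\le C\chi_0$.

Let $r$ be within this distance of $Y$, with $s_r\le3/2$. Consider the range $|\rho-r|\le C_1\chi_0$, where the constant $C_1\ge C$ is chosen below. For small $\eta_0$, this range lies within $|\eta-\eta_0|\le2\eta_0^{3/2}$. Let $x_0=0,x_1,\dots,x_q$ be the path of $0$ under $P$ or $Q$. Compare it with the path with constant steps,
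$$y_t=(t-n_t)a-n_tb=(a+b)(t\rho-n_t).$$
By (6), $|y_t|\le(a+b)(1+q|\rho-r|)$. By Lemma 3(i),
$$|x_t-y_t|\le C\eta^2\sum_{i<t}|x_i|. \tag{11}$$
Since $q\eta^2$ is bounded, the discrete Grönwall inequality gives $|x_t|\le C(1+q|\rho-r|)$. The paths are therefore bounded throughout the range. By (5), $P(0)$ and $Q(0)$ increase with $\rho$ at rate at least $c_0q$.

At $\rho=r$ we have $y_q=0$. So (11) gives $|P(0)|,|Q(0)|\le C_2q\chi_0$ there, with $C_2$ independent of $C_1$. Take $C_1>C_2/c_0$. Then $P(0)$ and $Q(0)$ have unique zeros $\rho_-$ and $\rho_+$ in the range, and the window is $(\rho_-,\rho_+]$.

The path under $U$ of any point of $\Omega$ lies between the paths of its endpoints, so it is bounded too. By (4) and Lemma 3(iii),
$$D=|U(\Omega)|=e^{s_r}L\chi_0(1+o(1)).$$
At $\rho_-$ we have $Q(0)=-D$, and hence $\rho_+-\rho_-=O(\chi_0/q)$.

If $s_r\ge\varepsilon$, then $1/q=o(1)$. Integrating the second formula in (5) from $\rho_-$ gives
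$$\theta=\frac{P(0)}D=(\rho-\rho_-)\,\frac{1-e^{-s_r}}{\chi_0^2}\,(1+o(1)),$$
uniformly on the window. Since $\theta=1$ at $\rho_+$, the stated measure follows. ∎
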